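# Motzkin decomposition via truncation: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set is Motzkin decomposable if it is a nonempty compact convex set plus a closed convex cone. Goberna, Iusem, Martínez-Legaz and Todorov proved that an unbounded closed convex set $F\subsetneq\mathbb{R}^n$ has this property exactly when there is a hyperplane $H$, parallel to its lineality space $L$, such that the part of $F\cap L^\perp$ on one side of $H$ is compact and the part of $F$ on the other side is a union of closed halflines emanating from $H$. We give a short proof that uses only the description of $F$ by linear inequalities. The normal of $H$ is the sum of a maximal linearly independent family of normals of these inequalities. No extreme points, dual cones or reduction to sets without lines are needed. We also reprove, without extreme points, that for an unbounded closed convex set without lines the smallest compact component among truncations, if it exists, is the smallest of all compact components.

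*Key words:* Motzkin decomposition, closed convex sets, truncations, linear inequality systems

## 1 Introduction

Let $F\subset\mathbb{R}^n$ be nonempty. If $F=C+D$, where $C$ is compact and convex and $D$ is a closed convex cone, then $F$ is *Motzkin decomposable* (M-decomposable) and $C$ is a *compact component* of $F$. A hyperplane $H$ meeting $F$ bounds two closed halfspaces $H^-$ and $H^+$, and the sets $F\cap H^-$ and $F\cap H^+$ are the *truncations* of $F$ induced by $H$. A compact component that is a truncation of $F$ is *of type T*.

Motzkin [8] showed that convex polyhedra are M-decomposable. The whole class was characterized in [3], and in terms of extreme points in [5]. Later work treats cones that need not be closed [6], further properties of the class [10], normal cones [7] and approximate decompositions [2]. Our subject is the characterization by truncations due to Goberna, Iusem, Martínez-Legaz and Todorov [4, Theorem 31]. We know of no proof of it other than theirs, although we have not consulted the full texts of [6] and [10].

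The proof in [4] has three stages.

1. Compact truncations are described through the interior of the dual of the recession cone, using a boundedness criterion from linear semi-infinite programming (Lemma 10 and Theorem 12 there).
2. Sets without lines are treated with the help of the representation of a closed convex set by extreme points and directions (Lemma 21, Proposition 28 and Lemma 29).
3. The general case is reduced to that one by a result of [5], and the hyperplane and the halflines are lifted back.

Here the first stage is replaced by one inequality, the representation theorem is not used, and sets with and without lines are handled together. The only result of convexity theory that we quote is the following form of the separation theorem [9, Theorem 11.5]:

> **(S)** Every closed convex subset of $\mathbb{R}^n$ is the intersection of the closed halfspaces containing it.

Several ingredients have earlier sources. Adding up constraint normals is a familiar device in linear programming, where it shows that basic feasible solutions are vertices (see [1, Chapter 2]). It is also folklore that a closed convex set without lines lies in a translated simplicial cone. From [4] we keep the choice of the level of the hyperplane and the crossing argument of Lemma 21, the idea of the converse in Lemma 29, and the tilting of a hyperplane in Theorem 33. Our contribution is the shorter route to their theorems.

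Section 2 constructs the normal vector, and Section 3 proves the characterization. Section 4, which is independent of these two, proves the minimality theorem [4, Theorem 33].

Our notation follows [4]. We write $x'y$ for the scalar product, $0_n$ for the origin, and $r_{y,d}:=\{y+\lambda d:\lambda\ge0\}$, which is a closed halfline when $d\ne0_n$. For $a\neq0_n$ we put $H_{a,\alpha}:=\{x:a'x=\alpha\}$, and $H^-_{a,\alpha}$ and $H^+_{a,\alpha}$ are the halfspaces $a'x\le\alpha$ and $a'x\ge\alpha$. For a nonempty closed convex set $F$, let
$$0^+F:=\{d: r_{x,d}\subset F\ \ \forall x\in F\},\qquad L:=0^+F\cap(-0^+F),\qquad \widehat F:=F\cap L^\perp .$$
Thus $0^+F$ is the *recession cone* and $L$ the *lineality space* of $F$. A hyperplane $H$ is *parallel* to $L$ if $H+L=H$, that is, if its normal lies in $L^\perp$. A set $X$ is a *union of closed halflines emanating from $H$* if each of its points lies on some $r_{y,d}\subset X$ with $y\in H$ and $d\ne0_n$.

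## 2 A family of compact truncations

Let $F$ be a nonempty closed convex set. By (S), we can write
$$F=\{x\in\mathbb{R}^n: a_i'x\ge b_i,\ i\in I\}.$$
If $r_{y,d}\subset F$ for one point $y$, then $a_i'd\ge0$ for all $i\in I$. These inequalities in turn give $r_{x,d}\subset F$ for all $x\in F$. Hence $0^+F$ is the closed convex cone $\{d:a_i'd\ge0,\ i\in I\}$, and
$$r_{y,d}\subset F\ \Longrightarrow\ d\in0^+F,\qquad\qquad L^\perp=\operatorname{span}\{a_i:i\in I\}.\tag{1}$$
Since $F+L=F$, the orthogonal projection $P$ onto $L^\perp$ satisfies
$$P(F)=\widehat F,\qquad F=\widehat F+L.\tag{2}$$

**Lemma 1** *Let $F\subsetneq\mathbb{R}^n$ be a nonempty closed convex set. There is $a\in L^\perp\setminus\{0_n\}$ such that $x\mapsto a'x$ is bounded below on $F$ and $\widehat F\cap H^-_{a,\alpha}$ is compact for every $\alpha\in\mathbb{R}$.*

**Proof:** By (1), finitely many of the $a_i$, say $a_1,\dots,a_m$, form a basis of $L^\perp$. Here $m\ge1$ because $F\ne\mathbb{R}^n$. Put
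$$a:=a_1+\dots+a_m\neq0_n .$$
Then $a'x\ge b_1+\dots+b_m$ on $F$, and every $x\in\widehat F\cap H^-_{a,\alpha}$ satisfies
$$b_i\le a_i'x\le\alpha-\sum_{j\ne i}b_j,\qquad i=1,\dots,m.$$
The functions $x\mapsto a_i'x$ are linear coordinates on $L^\perp$, so the closed set $\widehat F\cap H^-_{a,\alpha}$ is bounded. □

## 3 Characterizing Motzkin decomposability by truncations

The characterization appears in [4] in two forms. The halflines fill a truncation of $F$ in Theorem 31 there, and a truncation of $\widehat F$ in the abstract. The choices $G=F$ and $G=\widehat F$ below give both.

**Theorem 2** *Let $F\subsetneq\mathbb{R}^n$ be a closed convex set, let $G$ be either $F$ or $\widehat F$, and assume that $G$ is unbounded. The following are equivalent:*

*(i) $F$ is Motzkin decomposable.*

*(ii) There is a hyperplane $H$, parallel to $L$ and meeting $\widehat F$, whose closed halfspaces can be labelled so that $\widehat F\cap H^-$ is compact and $G\cap H^+$ is a union of closed halflines emanating from $H$.*

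*For any $H$ as in (ii), $F=(\widehat F\cap H^-)+0^+F$.*

**Proof:** (i) $\Rightarrow$ (ii). We can write $G=C+D$ with $C$ compact and $D$ a convex cone containing $0_n$. For $G=F$ this is (i), and for $G=\widehat F$ we apply $P$ to a decomposition of $F$. As $G$ is unbounded, $D\ne\{0_n\}$. Take $a$ from Lemma 1 and put
$$\alpha:=\max_{c\in C}a'c,\qquad H:=H_{a,\alpha},\qquad H^\pm:=H^\pm_{a,\alpha}.$$
Then $H$ is parallel to $L$ and $\widehat F\cap H^-$ is compact. Also, $H$ meets $C\subset F$, so it meets $\widehat F$ by (2).

Since $x\mapsto a'x$ is bounded below on $G=C+D$, we have $a'd\ge0$ for all $d\in D$. Together with $G+D=G$, this gives
$$r_{y,d}\subset G\cap H^+\qquad\text{for all } y\in G\cap H,\ d\in D\setminus\{0_n\}.$$
These halflines cover $G\cap H^+$. Indeed, a point of $G\cap H$ is the origin of one of them. Any other point of $G\cap H^+$ has the form $x=c+d$ with $c\in C$, $d\in D$ and $a'c\le\alpha<a'x$. Then $d\ne0_n$, and $y:=c+\lambda d$ lies in $G\cap H$ for some $\lambda\in[0,1[$. Hence $x=y+(1-\lambda)d\in r_{y,d}$.

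(ii) $\Rightarrow$ (i). Let $K:=\widehat F\cap H^-$, a nonempty compact convex set. A point $x\in\widehat F\setminus K$ belongs to $G\cap H^+$, so it lies on a halfline $r_{y,d}\subset F$ with $y\in H$. By (1), $d\in0^+F$. Since $H$ is parallel to $L$, we have $Py\in\widehat F\cap H\subset K$. Therefore $x\in K+L+0^+F=K+0^+F$. So $\widehat F\subset K+0^+F$, and (2) yields
$$F=\widehat F+L\subset K+0^+F\subset F.$$
This proves (i) and the last assertion. □

The hypotheses leave out only cases in which $\widehat F$ is bounded, and then $F=\widehat F+L$ is M-decomposable by (2). These cases are a matter of convention.

- Suppose that $F\ne\mathbb{R}^n$ is nonempty and $G$ is bounded. Then $G$ contains no halfline, so (ii) can hold only if $H$ is allowed to miss $F$. With this allowance it does hold: take $a$ from Lemma 1 and $\alpha>\max_{x\in G}a'x$, so that $G\cap H^+_{a,\alpha}$ is the empty union. The proof of (ii) $\Rightarrow$ (i) is unchanged. Read in this way, the equivalence holds for every nonempty closed convex $F\ne\mathbb{R}^n$ and both choices of $G$.
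- The exclusion of $F=\mathbb{R}^n$ is tacit in [4], and it is necessary because no hyperplane satisfies $H+\mathbb{R}^n=H$. If one agrees to call every hyperplane parallel to $\mathbb{R}^n$, then any hyperplane through $0_n$ satisfies (ii) with $G=F$.

## 4 Minimal components of type T

A compact component is *M-minimal* if it is contained in every compact component. A compact component of type T is *MT-minimal* if it is contained in every compact component of type T. Note that $F=C+0^+F$ for every compact component $C$, because $F=C+D$ forces $D\subset0^+F$.

The proof of the next result in [4] relies on the description of the M-minimal component by extreme points from [5]. We compare with an arbitrary compact component instead.

**Theorem 3** ([4, Theorem 33]) *Let $F\subset\mathbb{R}^n$ be an unbounded closed convex set without lines. If $F$ has an MT-minimal component, then that component is M-minimal.*

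**Proof:** Let $K=F\cap H^-_{a,\alpha}$ be MT-minimal, and put $D:=0^+F$. Since $F=K+D$ is unbounded, $D\ne\{0_n\}$. Since $K$ contains no halfline, $a'd>0$ for all $d\in D\setminus\{0_n\}$. By compactness of the set of unit vectors in $D$, there is $\delta>0$ such that
$$a'd\ge2\delta\|d\|\qquad\text{for all } d\in D.\tag{3}$$

Let $C$ be any compact component. We must show that $K\subset C$. Each $z\in K$ can be written as $c+d$ with $c\in C$ and $d\in D$. Then $a'c\le a'z\le\alpha$, so $c\in C\cap K$. Hence $F=K+D=(C\cap K)+D$. Replacing $C$ by $C\cap K$, we may assume that $C\subset K$.

We first show that $F\cap H_{a,\alpha}\subset C$. Let $\|v\|\le\delta$, and put $p:=a+v$ and $\gamma:=\max_{c\in C}p'c$. By (3), $p'd\ge\delta\|d\|$ on $D$, and in particular $p\ne0_n$. The truncation $F\cap H^-_{p,\gamma}$ contains $C$. It is compact, because each of its points $c+d$, with $c\in C$ and $d\in D$, satisfies $\delta\|d\|\le\gamma-\min_{x\in C}p'x$. So it is a compact component of type T, and therefore contains $K$. For $u\in F\cap H_{a,\alpha}$ we obtain
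$$\alpha+v'u=p'u\le\gamma\le\alpha+\max_{c\in C}v'c .$$
By homogeneity, $v'u\le\max_{c\in C}v'c$ for all $v\in\mathbb{R}^n$. Thus $u\in C$ by (S).

Finally, let $z=c+d\in K$, with $c\in C$ and $d\in D$. If $d=0_n$, then $z\in C$. Otherwise $a'd>0$ and $a'(c+d)\le\alpha$, so $u:=c+\lambda d$ lies in $F\cap H_{a,\alpha}$ for some $\lambda\ge1$. Then $z\in[c,u]\subset C$. □
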